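\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A short proof of the minimax rates for deconvolution\\ with a random blurring function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

A periodic function is observed in white noise after convolution with a random filter. \citet{willer} obtained lower, upper and adaptive bounds for the $L^\rho$ risk over Besov balls in this model. We give a short, self-contained proof of these three theorems under the same hypotheses. One prior and the Cauchy--Schwarz inequality give the lower bounds. All the upper bounds follow from one risk inequality, obtained by cutting a series at its median term. No maxiset theorem, Temlyakov property or unconditionality of the basis is used. The argument also lowers the exponent of the extra logarithm in the critical case, and we show that the new exponent is exact.

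\bigskip

\textit{Keywords:} Besov ball; Deconvolution; Hard thresholding; Minimax rate; Random filter.

\section{Motivations and preliminaries}

\subsection{Deconvolution with a random filter}

A measuring device usually returns a blurred and noisy version of its input. When the response of the device changes between experiments and is recorded with the data, it is natural to model it as an observed random filter. The accuracy of the reconstruction then depends on the smoothness of the input, on the loss, and on the law of the filter.

Wavelet methods for inverse problems go back to \citet{donoho95}. For a fixed periodic filter, \citet{jkpr} combined Fourier inversion with thresholding in the Meyer basis. \citet{willer} extended this method to random filters. That paper bounds the minimax $L^\rho$ risk from both sides in three regimes, called regular, critical and sparse, and bounds the risk of an adaptive estimator. These are the results proved again here.

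\subsection{Earlier proofs and the present one}

The proof in \citet{willer} consists of five separate arguments. The sparse lower bound uses a lemma of Korostelev and Tsybakov, and the regular one a version of Assouad's lemma adapted to wavelets without compact support. The sharp upper bounds use a linear estimator for some losses and, for the others, the six-term decomposition of \citet{djkp96}. The adaptive bound uses the maxiset theorem of \citet{kp}. This requires an unconditional basis of $L^\rho$, a weighted Temlyakov property, and embeddings of Besov balls into weak spaces. Related bounds appear in later work on block thresholding \citep{chesneau07,chesneau08} and on multichannel deconvolution \citep{ksw}.

We use one argument for the lower bounds and one for the upper bounds. The main obstacle in the latter is to add up the resolution levels in $L^\rho$, since the triangle inequality loses a logarithm in the critical case. We use instead the fact that a convergent series of nonnegative terms has an index at which the head and the tail each carry at least half of the sum. The head of the error is controlled by the thresholds, and its tail by the smoothness of the target.

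Several ingredients have known ancestors. Cutting a function into low and high frequencies at a variable place is the classical route to refined Sobolev inequalities: see \citet{hedberg}, \citet[Theorem 1.43]{bcd} and \citet{clr}. Lemma~\ref{median} is a variant of this device. Interpolation inequalities were used to bound risks by \citet{nemirovski} and, in inverse problems, by \citet{dam}. The latter authors control the noise by a supremum over all levels and obtain rates up to logarithms. Our inequality is a sum over levels, so expectations can be taken term by term, and random thresholds cost nothing. The reduction of thresholding to an approximation problem comes from \citet{djkp95,djkp97}, and the removal of logarithms by level-dependent thresholds from \citet{dj}. Priors with one spike per block \citep{johnstone} and $\chi^2$ bounds for several hypotheses \citep{tsybakov} are standard. None of these results is invoked below. Beyond elementary inequalities, we need only the basic properties of the Meyer wavelet and the likelihood ratio of a Gaussian shift.

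\bigskip

Section 2 describes the model and Section 3 the estimators. The results are stated in Section 4 and proved in Section 5.

\section{The model}

All functions are real and $1$-periodic, and $\|\cdot\|_r$ is the norm of $L^r([0,1])$. We observe a random function $Y\in L^2([0,1])$ and a process $X_n$, with a deterministic initial value, such that
\begin{equation}\label{model}
dX_n(t)=f\star Y(t)\,dt+\sigma n^{-1/2}\,dW(t),\qquad t\in[0,1].
\end{equation}
Here $\star$ is periodic convolution, $\sigma>0$ is known, and $W$ is a Wiener process independent of $Y$. The law of $Y$ depends neither on $f$ nor on $n$.

We fix $\rho,p\in(1,\infty)$, $q\in(1,\infty]$, $s>1/p$ and $R>0$, and we take $n$ large. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the fixed parameters, on the law of $Y$ and on the order of a moment. They never depend on $n$, on $f$, on the indices $j,k$, or on the quantities $K$ and $\delta$ introduced below.

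\subsection{The target function}

The Meyer wavelet $\psi$ is real and satisfies $|\psi(x)|\lesssim(1+x^2)^{-1}$. Its Fourier transform $\int\psi(x)e^{-2\pi iux}dx$ is bounded by $1$ and supported in $1/3\le|u|\le4/3$. Put $I_{-1}=\{0\}$, $\Psi_{-1,0}=1$ and, for $j\ge0$,
\[
\Psi_{j,k}(x)=2^{j/2}\sum_{l\in\mathbb Z}\psi\big(2^j(x+l)-k\big),\qquad k\in I_j=\{0,\dots,2^j-1\}.
\]
These functions form an orthonormal basis of $L^2([0,1])$ \citep{meyer}. Let $e_l(t)=e^{2\pi ilt}$ and $\Psi_{j,k,l}=\int\Psi_{j,k}\bar e_l$. For $j\ge0$, the modulus $|\Psi_{j,k,l}|$ does not depend on $k$, and
\begin{equation}\label{fourier}
|\Psi_{j,k,l}|\le2^{-j/2}\,\mathbf 1\{2^{j-2}\le|l|<2^{j+1}\}.
\end{equation}

It is convenient to use wavelets of height one and averaged sequence norms. For $x\in\mathbb R^{I_j}$ set
\[
\psi_{j,k}=2^{-j/2}\Psi_{j,k},\qquad
\theta_{j,k}(g)=2^j\!\int g\,\psi_{j,k},\qquad
|x|_r=\Big(2^{-j}\sum_{k\in I_j}|x_k|^r\Big)^{1/r},
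\]
and $|x|_\infty=\max_k|x_k|$. Write $\theta_j(g)$ for the vector $(\theta_{j,k}(g))_k$. For $1\le r\le\infty$,
\begin{equation}\label{level}
\Big\|\sum_kx_k\psi_{j,k}\Big\|_r\lesssim|x|_r,\qquad|\theta_j(g)|_r\lesssim\|g\|_r.
\end{equation}
Indeed, the decay of $\psi$ gives $\sum_k|\psi_{j,k}|\lesssim1$ and $\int|\psi_{j,k}|\lesssim2^{-j}$, which settles $r=\infty$. For finite $r$, H\"older's inequality then gives $|\sum_kx_k\psi_{j,k}|^r\lesssim\sum_k|x_k|^r|\psi_{j,k}|$ and $|\theta_{j,k}(g)|^r\lesssim2^j\int|g|^r|\psi_{j,k}|$. Integrate the first bound and sum the second over $k$.

\begin{definition}
The Besov ball $M=M(s,p,q,R)$ is the set of $f\in L^p$ for which the sequence $(2^{js}|\theta_j(f)|_p)_{j\ge-1}$ has $\ell^q$ norm at most $R$.
\end{definition}

This is the usual wavelet norm of $B^s_{p,q}$. We abbreviate $\theta_{j,k}=\theta_{j,k}(f)$. For $f\in M$ and $p\le r\le\infty$,
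\begin{equation}\label{embed}
|\theta_j|_r\le2^{j(1/p-1/r)}|\theta_j|_p\le R\,2^{-j(s-1/p+1/r)}.
\end{equation}
In particular the expansion $f=\sum\theta_{j,k}\psi_{j,k}$ converges uniformly. The minimax risk is
\[
R_n=\inf_{\hat f}\sup_{f\in M}E_f\|\hat f-f\|_\rho,
\]
where $\hat f$ ranges over the $L^\rho$-valued estimators based on $(X_n,Y)$.

\subsection{The filter}

Let $Y_l=\int Y\bar e_l$, so that $Y_{-l}=\overline{Y_l}$, and let
\[
L_j=2^{-j}\sum_{2^j\le l<2^{j+1}}|Y_l|^2,\qquad U_j=2^{-j}\sum_{0\le l<2^{j+1}}|Y_l|^{-2}.
\]
Given a degree of ill-posedness $\nu\ge0$, put $Z_j=2^{-2\nu j}U_j$. The hypotheses of \citet{willer} are the following.

\medskip
\noindent$C_{low}$: \textit{$EL_j\lesssim2^{-2\nu j}$ for $j\ge0$.}

\medskip
\noindent$C_{up}$: \textit{almost surely no $Y_l$ vanishes, and there are $c,\alpha>0$ such that $P(Z_j\ge z)\lesssim e^{-cz^\alpha}$ for $j\ge0$ and $z\ge0$.}

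\medskip
Since $U_{-1}\le2U_0$, we may decrease $c$ so that $C_{up}$ also covers $j=-1$. Under $C_{up}$ we have $EZ_j^m\lesssim1$ for every $m>0$. Finally we set
\[
a=\nu+\tfrac12,\qquad s'=s-\tfrac1p+\tfrac1\rho,\qquad\epsilon(b)=sp-b(\rho-p).
\]

\section{Thresholding estimators}

Assume $C_{up}$. The coefficients of $f$ are estimated by the finite sums
\[
\hat\theta_{j,k}=2^{j/2}\sum_l\frac{\overline{\Psi_{j,k,l}}}{Y_l}\int_0^1\bar e_l\,dX_n .
\]
Given $b>0$, $0<\delta\le1/2$ and thresholds $t_j>0$ which may depend on $Y$, define
\begin{equation}\label{est}
\hat f=\sum_{j=-1}^{J}\sum_{k\in I_j}\hat\theta_{j,k}\,\mathbf 1\{|\hat\theta_{j,k}|\ge t_j\}\,\psi_{j,k},
\qquad J=\max\{j:\delta2^{bj}\le1\}.
\end{equation}
The two adaptive estimators of \citet{willer}, with deterministic and with random thresholds, correspond to $b=a$ and
\begin{align*}
\hat f_n^D:&\qquad\delta^2=(\log n)^{1+1/\alpha}/n,&t_j&=\eta\,\delta2^{aj},\\
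\hat f_n^R:&\qquad\delta^2=(\log n)/n,&t_j&=\eta'\sqrt{Z_j}\,\delta2^{aj},
\end{align*}
where $\eta$ and $\eta'$ are large enough constants. (On the orthonormal coefficients the thresholds are $2^{-j/2}t_j$.)

\section{Main results}

The parameters are in the regular, critical or sparse case according as $\epsilon(a)$ is positive, zero or negative. This is also the sign of $\frac{2s+2\nu+1}{\rho}-\frac{2\nu+1}{p}$. Let
\[
r_n=n^{-\frac{s}{2s+2\nu+1}},\qquad
s_n=\Big(\frac{\log n}{n}\Big)^{\frac{s'}{2s+2\nu+1-2/p}},\qquad
\tau=\frac1\rho\Big(1-\frac pq\Big)_+ .
\]

\begin{theorem}\label{low}
Assume $C_{low}$. Then $R_n\gtrsim r_n$ in the regular case, and $R_n\gtrsim s_n$ in the critical and sparse cases.
\end{theorem}

\begin{theorem}\label{up}
Assume $C_{up}$. Then $R_n\lesssim r_n$ in the regular case, $R_n\lesssim s_n$ in the sparse case, and $R_n\lesssim s_n(\log n)^\tau$ in the critical case.
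\end{theorem}

\begin{theorem}\label{adapt}
Assume $C_{up}$, and let $\eta$ exceed a constant which does not depend on $s,p,q,R$. With $\delta^2=(\log n)^{1+1/\alpha}/n$,
\[
\sup_{f\in M}E_f\|\hat f_n^D-f\|_\rho\lesssim
\begin{cases}
\delta^{2s/(2s+2\nu+1)}&\text{in the regular case,}\\
\delta^{2s'/(2s+2\nu+1-2/p)}&\text{in the sparse case,}\\
\delta^{2s'/(2s+2\nu+1-2/p)}(\log n)^\tau&\text{in the critical case.}
\end{cases}
\]
\end{theorem}

These statements contain Theorems 1--3 of \citet{willer}, and differ from them only in the critical case. There, the original Theorem 3 assumes $q\le p$, which gives $\tau=0$. The original Theorem 2 has the exponent $(1-\frac p{\rho q})_+$. This is strictly larger than $\tau$, because $\rho>p>1$ in the critical case.

It is suggested in \citet{willer} that the extra factor probably belongs to the true rate. Theorem~\ref{up} shows that its exponent was too large. The next result, which is not used in the proofs of the three theorems, shows that a logarithm does remain when $q>p$.

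\begin{proposition}\label{exact}
Assume $C_{low}$. In the critical case, $R_n\gtrsim s_n(\log n)^\tau$.
\end{proposition}

Thus the order of $R_n$ is determined in every case when both hypotheses hold with the same $\nu$. Critical logarithms of this kind are studied for direct observations in \citet{djkp97}, and we claim no priority for the value of $\tau$ in that setting. Our proof also shows that $\hat f_n^R$, which \citet{willer} examines by simulation, attains the exact rate adaptively in the sparse and critical cases.

\section{Proofs of the lower and upper bounds}

\subsection{Lower bound}

\subsubsection{Locating one spike}

\begin{lemma}\label{spike}
Assume $C_{low}$. There are $c_0,c_1>0$ with the following property. Let $j\ge2$, let $B\subset I_j$ have $K\ge2$ elements, and let $\gamma>0$ satisfy
\begin{equation}\label{small}
n\gamma^22^{-2aj}\le c_0\log K.
\end{equation}
Let $f=g+\gamma\psi_{j,\kappa}$, where $g$ is a fixed bounded function and $\kappa$ is uniform on $B$ and independent of $(Y,W)$. Then, with probability at least $c_1$, any given estimator $\hat f$ \emph{misses} $B$, in the sense that
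\[
\max_{k\in B}|\theta_{j,k}(\hat f-f)|\ge\gamma/2.
\]
\end{lemma}

\begin{proof}
By Parseval's identity and \eqref{fourier}, the variable $D=\sigma^{-2}n\gamma^2\|\psi_{j,k}\star Y\|_2^2$ does not depend on $k$, and
\[
ED\lesssim n\gamma^22^{-j}E(L_{j-2}+L_{j-1}+L_j)\lesssim n\gamma^22^{-2aj}.
\]
If $c_0$ is small, Markov's inequality shows that $D\le\frac12\log K$ with probability at least $1/2$. Condition on a value of $Y$ for which this holds.

Let $Q$ and $Q_k$ be the laws of $X_n$ for the targets $g$ and $g+\gamma\psi_{j,k}$. By the Cameron--Martin formula, $dQ_k/dQ$ is distributed under $Q$ as $\exp(\sqrt D\,N-D/2)$ with $N$ standard normal. Its second moment is therefore $e^D$. Let $S_k$ be the set of observations for which $\hat f$ does not miss $B$ when $\kappa=k$. These sets are disjoint, so two uses of the Cauchy--Schwarz inequality give
\[
\frac1K\sum_{k\in B}Q_k(S_k)\le\frac{e^{D/2}}K\sum_{k\in B}Q(S_k)^{1/2}\le\Big(\frac{e^D}K\Big)^{1/2}\le2^{-1/4}.
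\]
We can take $c_1=(1-2^{-1/4})/2$.
\end{proof}

\subsubsection{Sparse and regular cases}

Let $K$ be a power of two with $2\le K\le2^j$, and cut $I_j$ into blocks of size $K$. Draw one index $\kappa_B$ uniformly and independently in each block $B$, and put
\[
f=\gamma\sum_B\psi_{j,\kappa_B},\qquad\gamma=c_22^{-js}K^{1/p}.
\]
Suppose that $nK^{2/p}2^{-2(s+a)j}\lesssim\log K$. For a small constant $c_2\le R$, we have $f\in M$ and \eqref{small} holds. Let $H\in[0,1]$ be the proportion of blocks missed by $\hat f$. Lemma~\ref{spike}, applied to each block conditionally on the other indices, gives $EH\ge c_1$. By \eqref{level},
\[
\|\hat f-f\|_\rho\gtrsim|\theta_j(\hat f-f)|_\rho\ge\frac\gamma2\Big(\frac HK\Big)^{1/\rho}\ge\frac\gamma2K^{-1/\rho}H.
\]
Taking expectations, we obtain $R_n\gtrsim2^{-js}K^{1/p-1/\rho}$. Both of the following choices satisfy our supposition:
\begin{itemize}
\item $K=2^j\asymp(n/\log n)^{1/(2s+2a-2/p)}$, which gives $R_n\gtrsim s_n$;
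\item $K=2$ and $2^j\asymp n^{1/(2s+2a)}$, which gives $R_n\gtrsim r_n$.
\end{itemize}
This proves Theorem~\ref{low}.\qed

\subsection{Upper bounds}

We assume $C_{up}$ throughout this subsection.

\subsubsection{The noise in the estimated coefficients}

By \eqref{model} and Parseval's identity,
\[
\xi_{j,k}:=\hat\theta_{j,k}-\theta_{j,k}=\frac{\sigma2^{j/2}}{\sqrt n}\int_0^1V_{j,k}\,dW,
\qquad V_{j,k}=\sum_l\frac{\overline{\Psi_{j,k,l}}}{Y_l}\,\bar e_l .
\]
The function $V_{j,k}$ is real, and $\|V_{j,k}\|_2^2\le2U_j$ by \eqref{fourier} (directly if $j=-1$). Put $v_j=2^{aj}/\sqrt n$. Given $Y$, the variable $\xi_{j,k}$ is thus centered Gaussian with variance at most $2\sigma^2Z_jv_j^2$. Hence, for every $m>0$,
\begin{equation}\label{noise}
E|\xi_{j,k}|^m\lesssim v_j^m,\qquad
P\big(|\xi_{j,k}|>t_j/2\mid Y\big)\le2\exp\Big(-\frac{t_j^2}{16\sigma^2Z_jv_j^2}\Big).
\end{equation}

\subsubsection{A risk bound for hard thresholding}

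\begin{lemma}\label{median}
Let $(g_j)$ be a finite or infinite sequence of continuous functions with $\sum_j\|g_j\|_\infty<\infty$. Put $A_j=\sum_{i\le j}\|g_i\|_\infty$ and $T_j=\sum_{i\ge j}|g_i|$. For any $r>0$ and any numbers $m_j\in[0,r]$, with $0^0=1$,
\[
\int\Big|\sum_jg_j\Big|^r\le2^r\sum_jA_j^{r-m_j}\int T_j^{m_j}.
\]
\end{lemma}

\begin{proof}
Fix $x$, let $G=\sum_i|g_i(x)|$, and let $j$ be the first index with $\sum_{i\le j}|g_i(x)|\ge G/2$. Then $G\le2A_j$ and $G\le2T_j(x)$, so $G^r\le2^rA_j^{r-m_j}T_j(x)^{m_j}$. Bound this term by the sum over all $j$, and integrate.
\end{proof}

All the rates are values of the function
\[
\omega_b(\delta)=
\begin{cases}
\delta^{s/(s+b)}&\text{if }\epsilon(b)>0,\\
\delta^{s'/(s+b-1/p)}&\text{if }\epsilon(b)<0,\\
\delta^{s'/(s+b-1/p)}\big(\log\frac1\delta\big)^\tau&\text{if }\epsilon(b)=0.
\end{cases}
\]

\begin{lemma}\label{approx}
Fix $b>0$. Let $0<\delta\le1/2$ and $f\in M$. Suppose that the random variables $u_{j,k}$ satisfy $|u_{j,k}|\le|\theta_{j,k}|$, and that $E|u_j|_\infty^m\lesssim(\delta2^{bj})^m$ for every $m>0$. Then
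\[
E\Big\|\sum_{j,k}u_{j,k}\psi_{j,k}\Big\|_\rho\lesssim\omega_b(\delta).
\]
\end{lemma}

\begin{proof}
We may assume $\rho\ge p$, since raising a smaller $\rho$ to $p$ increases the norm and leaves $\omega_b$ unchanged. Apply Lemma~\ref{median} with $r=\rho$ and $g_j=\sum_ku_{j,k}\psi_{j,k}$. By \eqref{level}, \eqref{embed} and Minkowski's inequality,
\[
EA_j^\rho\lesssim(\delta2^{bj})^\rho,\qquad\|T_j\|_p\lesssim2^{-js}w_j,\qquad\|T_j\|_\rho\lesssim2^{-js'},
\]
where $w_j=2^{js}\sum_{i\ge j}|\theta_i|_p$ is deterministic. The sequence $w$ is the convolution of $(2^{js}|\theta_j|_p)_j$ with a geometric sequence, so $\|w\|_{\ell^q}\le R/(1-2^{-s})$. Choosing each $m_j$ among $0$, $p$ and $\rho$, we get
\begin{equation}\label{three}
E\Big\|\sum_jg_j\Big\|_\rho^\rho\lesssim\sum_{j\ge-1}\min\Big\{(\delta2^{bj})^\rho,\ \ \delta^{\rho-p}2^{-\epsilon(b)j}w_j^p,\ \ 2^{-s'\rho j}\Big\}.
\end{equation}
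It remains to show that this sum is $\lesssim\omega_b(\delta)^\rho$.

If $\epsilon(b)>0$, define the real number $j_*$ by $\delta2^{bj_*}=2^{-sj_*}$. Use the first term for $j\le j_*$ and the second for $j>j_*$. Both geometric sums are $\lesssim2^{-s\rho j_*}=\omega_b(\delta)^\rho$.

If $\epsilon(b)\le0$, define $j_*$ by $\delta2^{bj_*}=2^{-(s-1/p)j_*}$, so that
\[
\delta^{\rho-p}2^{-\epsilon(b)j_*}=2^{-s'\rho j_*}=\delta^{\rho s'/(s+b-1/p)}=:\Delta.
\]
Use the second term for $j\le j_*$ and the third for $j>j_*$. The latter sum is $\lesssim\Delta$, and so is the former if $\epsilon(b)<0$. If $\epsilon(b)=0$, H\"older's inequality bounds the former by
\[
\Delta\sum_{j\le j_*}w_j^p\lesssim\Delta\,(j_*+2)^{(1-p/q)_+}\lesssim\Delta\,\big(\log\tfrac1\delta\big)^{\rho\tau}.\qedhere
\]
\end{proof}

\begin{proposition}\label{risk}
Suppose that $Et_j^m\lesssim(\delta2^{bj})^m$ for every $m>0$, and put $\pi_j=\max_kP(|\xi_{j,k}|>t_j/2)$. Then the estimator \eqref{est} satisfies
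\begin{equation}\label{master}
\sup_{f\in M}E_f\|\hat f-f\|_\rho\lesssim\omega_b(\delta)+\sum_{j\le J}v_j\,\pi_j^{1/(2\rho)}.
\end{equation}
If moreover $b=a$, $\delta\ge n^{-1/2}$ and $\pi_j\lesssim\delta^{2\rho}$ for $j\le J$, the right side is $\lesssim\omega_a(\delta)$.
\end{proposition}

\begin{proof}
Let $d_{j,k}=\theta_{j,k}(\hat f-f)$ and $\zeta_{j,k}=|\xi_{j,k}|\mathbf 1\{|\xi_{j,k}|>t_j/2\}$. For $j\le J$, dropping the indices,
\[
|d|\le\min(|\theta|,2t)+\zeta.
\]
Indeed, if the coefficient is kept then $d=\xi$, and either $|\xi|=\zeta$ or $|\xi|\le t/2\le|\theta|$. If it is discarded then $|d|=|\theta|\le t+|\xi|\le2t+\zeta$.

For $j\le J$, let $u$ be $d$ truncated at $\pm\min(|\theta|,2t)$, so that $|d-u|\le\zeta$. For $j>J$, let $u=d=-\theta$. In this range $|u|\le R\le R\,\delta2^{bj}$, by \eqref{embed} and the definition of $J$. Lemma~\ref{approx} shows that $u$ contributes $\lesssim\omega_b(\delta)$ to the risk. By \eqref{level} and the inequalities of Jensen and Cauchy--Schwarz, $d-u$ contributes at most a constant times
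\[
\sum_{j\le J}E|\zeta_j|_\rho\lesssim\sum_{j\le J}\max_k\big(E\zeta_{j,k}^\rho\big)^{1/\rho}\le\sum_{j\le J}\max_k\big(\pi_j\,E|\xi_{j,k}|^{2\rho}\big)^{1/(2\rho)}.
\]
With \eqref{noise}, this gives \eqref{master}.

Under the additional assumptions, the sum in \eqref{master} is $\lesssim v_J\delta\le n^{-1/2}\le\delta$. Finally $\delta\lesssim\omega_a(\delta)$, because the exponent of $\delta$ in $\omega_a$ is less than $1$. (When $\epsilon(a)\le0$, this follows from $a\rho\ge sp>1$.)
\end{proof}

\subsubsection{Proof of the sharp rates}

\emph{Sparse and critical cases.} Take $\hat f_n^R$ with $\eta'^2\ge16\sigma^2\rho$. Its thresholds satisfy the moment condition of Proposition~\ref{risk}, since the moments of $Z_j$ are bounded. By \eqref{noise}, $\pi_j\le2n^{-\rho}\lesssim\delta^{2\rho}$. The risk is therefore $\lesssim\omega_a(\sqrt{(\log n)/n})$, which is the announced rate.

\medskip
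\noindent\emph{Regular case.} We let the thresholds grow slightly faster than the noise. Fix $b>a$ with $\epsilon(b)>0$, define the real number $j_0$ by $2^{-sj_0}=r_n$, and take $\delta=2^{-(s+b)j_0}$ and $t_j=\delta2^{bj}$ in \eqref{est}. Then
\[
\omega_b(\delta)=r_n,\qquad t_j=r_n2^{b(j-j_0)},\qquad v_j=r_n2^{a(j-j_0)}.
\]
By \eqref{noise} and Markov's inequality of order $m=4\rho a/(b-a)$,
\[
\pi_j\lesssim\min\{1,(v_j/t_j)^m\}=2^{-4\rho a(j-j_0)_+}.
\]
So the sum in \eqref{master} is $\lesssim r_n\sum_j2^{-a|j-j_0|}\lesssim r_n$. This proves Theorem~\ref{up}.\qed

\subsubsection{Proof of the rates of the adaptive estimator}

Take $\hat f_n^D$ with $\eta^2\ge16\sigma^2\rho(\rho/c)^{1/\alpha}$, and put $z=(\rho\log n/c)^{1/\alpha}$. By \eqref{noise} and $C_{up}$,
\[
\pi_j\le P(Z_j\ge z)+2\exp\Big(-\frac{\eta^2(\log n)^{1+1/\alpha}}{16\sigma^2z}\Big)\lesssim n^{-\rho}\le\delta^{2\rho}.
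\]
Proposition~\ref{risk} bounds the risk by a constant times $\omega_a(\delta)$, which is Theorem~\ref{adapt}.\qed

\medskip
The size of $\eta$ was used only to obtain $\pi_j\lesssim\delta^{2\rho}$. In \citet{willer}, $\eta$ is chosen to ensure $\pi_j\lesssim\min(\delta^{2\rho},\delta^4)$, so those values of $\eta$ are covered as well.

\subsection{Exactness of the critical logarithm}

It remains to prove Proposition~\ref{exact}. By Theorem~\ref{low} we may assume $q>p$. We use the prior of Section 5.1 on many levels at once. Put $\ell=\log n$ and $\delta=\sqrt{\ell/n}$. In the critical case $a\rho=p(s+a)$ and $s_n=\delta^{1-p/\rho}$. Fix
\[
\frac1{2s+2a}<x<y<\frac1{2s+2a-2/p},
\]
and consider the levels $j$ with $n^x\le2^j\le n^y$. Their number is $\asymp\ell$. At level $j$ use spikes of height $\gamma_j=c_3\delta2^{aj}$, and blocks whose size $K_j$ is a power of two within a factor $2$ of $(\delta2^{(s+a)j}\ell^{1/q})^p$. Draw all the indices independently.

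The choice of $x$ and $y$ ensures that $\log K_j\gtrsim\ell$ and $K_j\le2^j$. Moreover $2^{js}\gamma_jK_j^{-1/p}\asymp c_3\ell^{-1/q}$. Hence, for a small constant $c_3$, the random target $f$ lies in $M$ and \eqref{small} holds at each level. Note also that
\[
\gamma_j^\rho/K_j\asymp\mu:=\delta^{\rho-p}\ell^{-p/q}.
\]

In each block missed by $\hat f$, select the first $k$ with $|\theta_{j,k}(\hat f-f)|\ge\gamma_j/2$. Put
\[
h=\sum_jh_j,\qquad h_j=\gamma_j^{\rho-1}\sum_{k\text{ selected}}\operatorname{sign}\big(\theta_{j,k}(\hat f-f)\big)\,\psi_{j,k}.
\]
By Lemma~\ref{spike}, at least $c_12^j/K_j$ indices are selected on average at level $j$. Therefore
\[
E\int(\hat f-f)\,h\ge\frac{c_1}2\sum_j\frac{\gamma_j^\rho}{K_j}\gtrsim\ell\mu.
\]
On the other hand, \eqref{level} gives $\|h_j\|_\infty\lesssim\gamma_j^{\rho-1}$ and $\|h_j\|_1\lesssim\gamma_j^{\rho-1}/K_j\asymp\mu/\gamma_j$. Apply Lemma~\ref{median} to $(h_j)$ with $r=\rho/(\rho-1)$ and $m_j=1$. Since $\gamma_j$ grows geometrically, $A_j^{r-1}\lesssim\gamma_j$ and $\int T_j\lesssim\mu/\gamma_j$. Thus $\|h\|_r^r\lesssim\ell\mu$ for every outcome. H\"older's inequality now gives
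\[
E\|\hat f-f\|_\rho\gtrsim(\ell\mu)^{1-1/r}=(\ell\mu)^{1/\rho}=s_n(\log n)^\tau,
\]
which proves Proposition~\ref{exact}.\qed

\end{document}
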